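# A Short Convergence Proof for Asynchronous Distributed Stochastic ADMMs

Claude

*Autonomous unpublished manuscript*

## Abstract

AsyDS-ADMM and AsyDS-ADMM+ use delayed stochastic gradients to solve nonconvex problems with several nonsmooth penalties. This note gives one short proof of their $O(1/T)$ rates and of their incremental first-order oracle (IFO) complexities, $O(\epsilon^{-2})$ and $O(n+n^{2/3}\epsilon^{-1})$. It keeps the original step sizes, penalty parameters, batch sizes and epoch lengths. The proof uses the exact augmented Lagrangian of Di Pillo and Grippo, which depends only on the current iterate, so a single deterministic inequality serves both algorithms. The argument covers every constraint matrix of full row rank and lowers the dependence on the delay from $\tau^5$ to $\tau^2$. Examples show that the constants originally printed with the two theorems are incorrect; explicit replacements are proved.

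## 1 Introduction

In asynchronous optimization, a master updates the model with gradients that workers computed at earlier iterates. The paper [AsyDS], called *the source* below, combines this scheme with the alternating direction method of multipliers (ADMM) to solve

$$\min_{x,y}\ f(x)+\sum_{j=1}^k h_j(y_j)\quad\text{s.t.}\quad Ax+\sum_{j=1}^kB_jy_j=c. \tag{1}$$

Here $f=\frac1n\sum_{i=1}^n f_i$ is smooth and possibly nonconvex, and each $h_j$ is closed, proper and convex. The source's main result, its Theorems 1 and 2, bounds the stationarity residual of a mini-batch method and of a variance-reduced method. Each method is analyzed separately, with a Lyapunov function that stores past iterates. Table 1 compares that analysis with the present one.

Table 1: Ingredients of the two proofs.

| | Source | This note |
|---|---|---|
| Descent arguments | one per algorithm | one |
| Terms added to the augmented Lagrangian | two and four | one |
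| Past iterates in the potential | yes | no |
| Recursively defined weights | yes | no |
| Separate estimate between epochs | yes | no |
| Bounded gradients needed for the lower bound | yes | no |

### 1.1 Challenges and Contributions

A short proof faces two **challenges**:

- The dual update increases the augmented Lagrangian. The usual estimate of this increase subtracts the optimality conditions of consecutive iterations. This brings in two gradient errors, two delay windows and the epoch boundaries.
- The prescribed parameters leave little slack. The source gains slack from $\|Ad\|^2\ge\sigma_{\min}(AA^T)\|d\|^2$, which fails when $A$ has a kernel.

The **contributions** are as follows:

1) The dual increase is charged to the current residual $A^T\lambda-\nabla f(x)$. One completed square then gives a one-step inequality for an arbitrary gradient estimate (Lemma 1).
2) Delay and variance are handled together by one summed bound (Lemma 2). Adding the two lemmas proves both theorems.
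3) The printed constants are corrected, and a sampling hypothesis used tacitly in the source is made explicit.

The whole proof is in Sections A.1 and A.2. It invokes no earlier convergence result.

## 2 Related Works

The closest analysis besides the source is that of [Huang *et al.*, 2019], which treats (1) without delays and builds a Lyapunov function for each estimator. [Bian *et al.*, 2020] and [Zeng *et al.*, 2024] treat classes of estimators for two-block problems, and [Zhang *et al.*, 2026] treats a momentum estimator. All these potentials involve earlier iterates. That of Bian *et al.* includes a lagged dual residual, whose weight vanishes at the unit dual step used here.

Several ingredients below are known. Adding a squared Lagrangian gradient to the augmented Lagrangian is due to [Di Pillo and Grippo, 1979]. The block-by-block descent computation is standard; see [Gonçalves *et al.*, 2017], where the row-space projection and the initial dual residual also appear. The lower bound through a feasible point follows [Wang *et al.*, 2019]. Summation over delay windows is used in [Lian *et al.*, 2015] and in the source. [Li and Li, 2018] analyze proximal SVRG without a Lyapunov function. What this note adds is the one-step inequality for the Di Pillo–Grippo function and the resulting proof.

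### 2.1 Notations

The algorithms use matrices $G,Q_j\succ0$, a step size $\eta$ and a penalty $\rho$. Write $\|x\|_M^2=x^TMx$ and

$$H=G/\eta,\quad \mu=\sigma_{\min}(H),\quad \Lambda=\sigma_{\max}(H),\quad \sigma=\sigma_{\min}(AA^T),$$

$$\sigma_B=\max_j\|B_j\|^2,\qquad q=\max_j\|Q_j\|.$$

The condition numbers of $AA^T$ and $G$ are $\kappa_A$ and $\kappa_G$. The orthogonal projector onto the range of $A^T$ is $P$, so $\|Ax\|^2\ge\sigma\|Px\|^2$. For $z=(x,y,\lambda)$, put

$$r=Ax+\sum_jB_jy_j-c,\qquad p=A^T\lambda-\nabla f(x).$$

## 3 Preliminaries

**Definition 1.** Let $\mathcal L(z)=f(x)+\sum_jh_j(y_j)-\langle\lambda,r\rangle$ and

$$\mathcal R(z)=\operatorname{dist}(0,\partial\mathcal L(z))^2=\|p\|^2+\sum_j\operatorname{dist}\big(B_j^T\lambda,\partial h_j(y_j)\big)^2+\|r\|^2. \tag{2}$$

A random point $z$ is an *$\epsilon$-approximate stationary point* if $\mathbb E\mathcal R(z)\le\epsilon$.

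**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** $\|\nabla f_i(x)\|\le\delta$ for all $i$ and $x$.

**Assumption 3.** The functions $f$ and $h_j$ are bounded below.

**Assumption 4.** The rows of $A$ are linearly independent.

**Assumption 5.** Iteration $t$ uses gradients evaluated at $x_{D(t)}$, where $0\le t-D(t)\le\tau$.

**Assumption 6.** Given $D(t)$ and the history that produced $z_t$, the batch $\mathcal I_t$ consists of $b$ independent uniform indices from $\{1,\dots,n\}$.

Assumptions 1–5 are those of the source. Assumption 6 is used without being listed in its variance estimates [AsyDS, (13) and (44)]. Sampling from arbitrary local data sets does not suffice (Example 2). Assumption 2 is needed here only to bound the variance in Theorem 1. Assumption 3 is needed only to make the optimal value $F^*$ of (1) finite.

## 4 Asynchronous Distributed Stochastic ADMMs

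Let $\mathcal L_\rho=\mathcal L+\frac\rho2\|r\|^2$. Given $z$ and a gradient estimate $v$, the master computes $z^+$ by

$$\begin{aligned}
y_j^+&=\arg\min_{y'}\ \mathcal L_\rho(x,y^+_{<j},y',y_{>j},\lambda)+\tfrac12\|y'-y_j\|^2_{Q_j}\qquad(j=1,\dots,k),\\
x^+&=\arg\min_{x'}\ \langle v-A^T\lambda,x'\rangle+\tfrac12\|x'-x\|_H^2+\tfrac\rho2\Big\|Ax'+\sum_jB_jy_j^+-c\Big\|^2,\\
\lambda^+&=\lambda-\rho r^+.
\end{aligned}\tag{3}$$

Both algorithms apply (3) for $t=0,\dots,T-1$, starting from any $z_0$ at which the $h_j$ are finite.

### 4.1 AsyDS-ADMM

This method uses $v_t=\frac1b\sum_{i\in\mathcal I_t}\nabla f_i(x_{D(t)})$. For it, set $\omega=1+\tau^2$ and $\zeta^2=\delta^2/b$.

### 4.2 AsyDS-ADMM+

This method runs in epochs of length $m$; its iterations are numbered consecutively here. The snapshot $\tilde x_t$ is the first iterate of the epoch containing $t$. Workers synchronize at each snapshot, so $D(t)$ lies in the same epoch as $t$. The estimate is the delayed form of SVRG [Johnson and Zhang, 2013]:

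$$v_t=\frac1b\sum_{i\in\mathcal I_t}\big(\nabla f_i(x_{D(t)})-\nabla f_i(\tilde x_t)\big)+\nabla f(\tilde x_t).$$

Take $m=[n^{1/3}]$ and $b=[n^{2/3}]$, so that $m^2\le8b$ however they are rounded. For this method, set $\omega=9+\tau^2$ and $\zeta=0$.

## 5 Convergence Analysis

For both algorithms, the source's parameters are

$$\eta=\frac{\alpha\,\sigma_{\min}(G)}{\omega L},\qquad \rho=\frac{2(\omega+3)\sqrt{6\kappa_A}\,\kappa_GL}{\alpha\sigma},\qquad 0<\alpha\le1. \tag{4}$$

Put $\Gamma=\Lambda+3L$. From (4), $\mu=\omega L/\alpha$ and $\rho\sigma=\sqrt{24\kappa_A}\,(\Lambda+3\kappa_GL/\alpha)$. Hence

$$\mu\ge\omega L,\qquad \rho\sigma\ge\tfrac{24}5\Gamma. \tag{5}$$

The proof uses only (5). Define $\ell=\max\{L,\mu/6\}$, so that $L\le\ell\le\mu$, and

$$\Psi(z)=\mathcal L_\rho(z)+\frac{9}{20\Gamma}\|Pp\|^2,\qquad C=\max\Big\{300\Lambda+40k^2\rho\sigma_B,\ 2q,\ \frac{60\Gamma}{\rho^2\sigma}\Big\}. \tag{6}$$

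Finally, let $\Delta=\Psi(z_0)-F^*$.

**Lemma 1.** *Under Assumptions 1, 3, 4 and condition (5), $\Psi\ge F^*$. Moreover, for every $z$ with $\Psi(z)<\infty$ and every vector $v$, the update (3) satisfies*

$$\frac{\mathcal R(z^+)}{C}\le\Psi(z)-\Psi(z^+)+\frac1\ell\|v-\nabla f(x)\|^2-(\mu-\ell)\|x^+-x\|^2. \tag{7}$$

**Lemma 2.** *Under Assumptions 1–6 and condition (5), both algorithms satisfy*

$$\sum_{t<T}\mathbb E\|v_t-\nabla f(x_t)\|^2\le\ell(\mu-\ell)\sum_{t<T}\mathbb E\|x_{t+1}-x_t\|^2+T\zeta^2. \tag{8}$$

### 5.1 Convergence Analysis of AsyDS-ADMM

**Theorem 1.** *Under Assumptions 1–6, AsyDS-ADMM with the parameters (4) satisfies*

$$\min_{1\le t\le T}\mathbb E\mathcal R(z_t)\le\frac1T\sum_{t=1}^T\mathbb E\mathcal R(z_t)\le\frac{C\Delta}{T}+\frac{C\delta^2}{\ell b}. \tag{9}$$

*A uniformly chosen iterate is therefore an $\epsilon$-approximate stationary point once $T\ge2C\Delta/\epsilon$ and $b\ge2C\delta^2/(\ell\epsilon)$. The IFO complexity is $O(\epsilon^{-2})$.*

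### 5.2 Convergence Analysis of AsyDS-ADMM+

**Theorem 2.** *Under Assumptions 1–6, AsyDS-ADMM+ with the parameters (4) satisfies*

$$\min_{1\le t\le T}\mathbb E\mathcal R(z_t)\le\frac1T\sum_{t=1}^T\mathbb E\mathcal R(z_t)\le\frac{C\Delta}{T}. \tag{10}$$

*A uniformly chosen iterate is therefore an $\epsilon$-approximate stationary point once $T\ge C\Delta/\epsilon$. The IFO complexity is $O(n+n^{2/3}\epsilon^{-1})$.*

**Remark 1.** In place of $C$, the source prints $2(1+\tau)\nu_{\max}/\gamma$, in notation recalled in Section A.3. With the other data fixed, this has order $\tau^5$, whereas $C=O(\tau^2)$. That section shows

$$C\le\frac{(9k+100)\nu_{\max}}{\min\{\gamma,\Lambda\}}\ \text{ in Theorem 1},\qquad C\le\frac{(k+12)\nu_{\max}}{\gamma}\ \text{ in Theorem 2}.$$

The printed constants are not reproduced, because they are false. Examples 1–3 show that the extra factor $k$, a prefactor on the noise term, and the cap on $\gamma$ are each needed.

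**Remark 2.** If $Pp_0=0$, then $\Delta$ is at most the source's initial gap, formed with its lower bounds [AsyDS, (32) and (74)]. Otherwise, the term $\|Pp_0\|^2$ accounts for the first dual step, where the source refers to an iterate preceding the initial one. The source calls its IFO bounds optimal; there, as here, only upper bounds are proved.

## 6 Conclusions

Up to the gradient error, an ADMM iteration is a descent step for an exact augmented Lagrangian. Any estimator satisfying (8) therefore has mean residual at most $C(\Delta/T+\zeta^2/\ell)$. The two asynchronous methods are instances of this fact.

## References

[AsyDS] Asynchronous distributed stochastic ADMMs for nonconvex optimization. Manuscript with supplementary materials.

[Bian *et al.*, 2020] F. Bian, J. Liang, and X. Zhang. A stochastic alternating direction method of multipliers for non-smooth and non-convex optimization. arXiv:2012.07401.

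[Di Pillo and Grippo, 1979] G. Di Pillo and L. Grippo. A new class of augmented Lagrangians in nonlinear programming. *SIAM J. Control Optim.*, 17(5):618–628.

[Gonçalves *et al.*, 2017] M. L. N. Gonçalves, J. G. Melo, and R. D. C. Monteiro. Convergence rate bounds for a proximal ADMM with over-relaxation stepsize parameter for solving nonconvex linearly constrained problems. arXiv:1702.01850.

[Huang *et al.*, 2019] F. Huang, S. Chen, and H. Huang. Faster stochastic alternating direction method of multipliers for nonconvex optimization. In *ICML*. arXiv:2008.01296.

[Johnson and Zhang, 2013] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*.

[Li and Li, 2018] Z. Li and J. Li. A simple proximal stochastic gradient method for nonsmooth nonconvex optimization. In *NeurIPS*. arXiv:1802.04477.

[Lian *et al.*, 2015] X. Lian, Y. Huang, Y. Li, and J. Liu. Asynchronous parallel stochastic gradient for nonconvex optimization. In *NIPS*.

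[Sun and Ye, 2016] R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130.

[Wang *et al.*, 2019] Y. Wang, W. Yin, and J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Sci. Comput.*, 78:29–63.

[Zeng *et al.*, 2024] Y. Zeng, J. Bai, S. Wang, and Z. Wang. A unified inexact stochastic ADMM for composite nonconvex and nonsmooth optimization. arXiv:2403.02015.

[Zhang *et al.*, 2026] Y. Zhang, Y. Xiong, J. Xu, K. You, and Y. Shi. Heterogeneous stochastic momentum ADMM for distributed nonconvex composite optimization. arXiv:2603.07682.

## A Supplementary Materials

### A.1 Theoretical Analysis of One Iteration

*Proof of Lemma 1.* Put $d=x^+-x$, $u_j=y_j^+-y_j$, $e=v-\nabla f(x)$, $\hat e=e+\frac\ell2d$ and $K=H-\mu I\succeq0$. Define

$$S=\|d\|_K^2+\frac\rho2\Big(\|Ad\|^2+\sum_j\|B_ju_j\|^2\Big)+\frac1\ell\|\hat e\|^2+\frac\ell4\|d\|^2,$$

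$$Y=\sum_j\|u_j\|_{Q_j}^2,\qquad E=\frac1\ell\|e\|^2-(\mu-\ell)\|d\|^2.$$

**Change in $\mathcal L_\rho$.** The $y_j$-objective is a convex function plus a quadratic with Hessian $Q_j+\rho B_j^TB_j$. Minimizing it therefore lowers $\mathcal L_\rho$ by at least $\|u_j\|^2_{Q_j}+\frac\rho2\|B_ju_j\|^2$.

The $x$-objective is quadratic with Hessian $H+\rho A^TA$, and $f(x^+)-f(x)\le\langle v-e,d\rangle+\frac\ell2\|d\|^2$. So the $x$-update lowers $\mathcal L_\rho$ by at least

$$\|d\|_H^2+\tfrac\rho2\|Ad\|^2+\langle e,d\rangle-\tfrac\ell2\|d\|^2.$$

The dual update raises $\mathcal L_\rho$ by $\rho\|r^+\|^2$. Adding these and completing the square $\|\hat e\|^2$ gives

$$\mathcal L_\rho(z)-\mathcal L_\rho(z^+)+E\ge Y+S-\rho\|r^+\|^2. \tag{11}$$

**Change in $\|Pp\|^2$.** Let $w=A^T\lambda^+-\nabla f(x)$. Optimality of $x^+$ says $A^T\lambda^+=v+Hd$. Thus

$$w=Kd+(\mu-\tfrac\ell2)d+\hat e,\qquad \|p^+-w\|\le\ell\|d\|,\qquad \rho A^Tr^+=Pp-Pw. \tag{12}$$

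We have $\|Kd\|^2\le(\Lambda-\mu)\|d\|_K^2$. Since $\rho\sigma\ge4\mu$, we also have $\mu^2\|Pd\|^2\le\frac\mu2\cdot\frac\rho2\|Ad\|^2$. Cauchy–Schwarz against the terms of $S$ now gives

$$\|Pw\|^2\le(\Lambda-\tfrac\mu2+\ell)S,\qquad \|Pp^+\|^2\le(\Lambda-\tfrac\mu2+5\ell)S.$$

The two bounds sum to at most $2\Gamma S$, because $6\ell\le\mu+6L$. The last identity in (12) gives $\frac12\rho^2\sigma\|r^+\|^2\le\|Pp\|^2+\|Pw\|^2$. Therefore

$$\|Pp\|^2-\|Pp^+\|^2\ge\tfrac12\rho^2\sigma\|r^+\|^2-2\Gamma S. \tag{13}$$

Add $\frac9{20\Gamma}$ times (13) to (11), and use $\rho\le\frac{5\rho^2\sigma}{24\Gamma}$ from (5):

$$\Psi(z)-\Psi(z^+)+E\ge Y+\frac S{10}+\frac{\rho^2\sigma}{60\Gamma}\|r^+\|^2. \tag{14}$$

**The residual.** By (12), Cauchy–Schwarz and $\mu/6\le\ell\le\mu$,

$$\|p^+\|^2\le\Big(\Lambda-\mu+\frac{(2\mu+\ell)^2}{\ell}+\ell\Big)S\le30\Lambda S.$$

Optimality of $y_j^+$ says

$$\xi_j:=\rho B_j^T\Big(Ad+\sum_{i>j}B_iu_i\Big)-Q_ju_j\in\partial h_j(y_j^+)-B_j^T\lambda^+. \tag{15}$$

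The bracket has at most $k$ terms, so $\|\xi_j\|^2\le4k\rho\sigma_BS+2q\|u_j\|^2_{Q_j}$. Hence

$$\mathcal R(z^+)\le(30\Lambda+4k^2\rho\sigma_B)S+2qY+\|r^+\|^2.$$

This is at most $C$ times the right side of (14), which proves (7).

**The lower bound.** Let $a=A^T(AA^T)^{-1}r$. Then $(x-a,y)$ is feasible, $\|r\|^2\ge\sigma\|a\|^2$, and $\langle\lambda,r\rangle=\langle\nabla f(x)+Pp,a\rangle$. Smoothness and $\rho\sigma-L\ge2\Gamma$ give

$$\mathcal L_\rho(z)\ge f(x-a)+\sum_jh_j(y_j)-\langle Pp,a\rangle+\Gamma\|a\|^2\ge F^*-\frac{\|Pp\|^2}{4\Gamma}.$$

Thus $\Psi(z)\ge F^*$. ∎

### A.2 Theoretical Analysis of AsyDS-ADMM and AsyDS-ADMM+

A subscript $t$ marks the quantities of Section A.1 at iteration $t$. Each iterate takes finitely many values, so all expectations are finite.

*Proof of Lemma 2.* Set $d_l=0$ for $l<0$. Any two iterates with indices in $[t-J,t]$ have squared distance at most

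$$W_t(J):=J\sum_{l=t-J}^{t-1}\|d_l\|^2,\qquad\text{and}\qquad\sum_{t<T}W_t(J)\le J^2\sum_{t<T}\|d_t\|^2. \tag{16}$$

By Assumption 6, $v_t$ has conditional mean $\nabla f(x_{D(t)})$. Writing $V_t$ for its conditional variance,

$$\mathbb E\|e_t\|^2\le L^2\,\mathbb E\|x_t-x_{D(t)}\|^2+\mathbb EV_t\le L^2\,\mathbb EW_t(\tau)+\mathbb EV_t. \tag{17}$$

For AsyDS-ADMM, $V_t\le\delta^2/b$. For AsyDS-ADMM+, $V_t\le\frac{L^2}b\|x_{D(t)}-\tilde x_t\|^2\le\frac{L^2}bW_t(m)$, and $m^2/b\le8$. In both cases (16) gives

$$\sum_{t<T}\mathbb E\|e_t\|^2\le(\omega-1)L^2\sum_{t<T}\mathbb E\|d_t\|^2+T\zeta^2.$$

Finally, $(\omega-1)L^2\le L(\mu-L)\le\ell(\mu-\ell)$, since either $\ell=L$ or $L<\ell<\mu/2$. ∎

*Proof of Theorems 1 and 2.* Sum (7) over $t<T$, take expectations and apply (8). The step lengths cancel, leaving

$$\frac1C\sum_{t=1}^T\mathbb E\mathcal R(z_t)\le\Psi(z_0)-\mathbb E\Psi(z_T)+\frac{T\zeta^2}\ell\le\Delta+\frac{T\zeta^2}\ell.$$

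This proves (9) and (10). AsyDS-ADMM makes $Tb=O(\epsilon^{-2})$ oracle calls. AsyDS-ADMM+ needs at most $1+C\Delta/(m\epsilon)$ epochs of $n+2mb=O(n)$ calls each, for a total of $O(n+n^{2/3}\epsilon^{-1})$. ∎

### A.3 Comparison with the Printed Statements

Nothing in this section is used in the proof above.

**The constants.** The source's $\nu_{\max}$ is the largest of

$$\nu_1=k(\rho^2\sigma_B\|A\|^2+\rho^2\sigma_B^2+q^2),\quad \nu_2=6(1+\tau)L^2+3\Lambda^2,\quad \nu_3=\frac{18(1+\tau)L^2+3\Lambda^2}{\rho^2\sigma}.$$

Its $\gamma$ equals $\min\{\min_j\sigma_{\min}(Q_j),\chi\}$, where $\chi\in[\rho\sigma/4,\rho\sigma]$ in Theorem 1 and $\chi=L$ in Theorem 2. Since $\Gamma\le4\Lambda$ and $\rho\sigma\ge\frac{24}5\Lambda$, termwise comparison gives

$$C\le\nu_{\max}\max\{(9k+100)/\Lambda,\ 2/q\}.$$

The bounds in Remark 1 follow, because $\gamma\le q$ always and $\Lambda\ge9\gamma$ in Theorem 2.

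**Bounds through step lengths.** Summing (14) and using (8) gives $\sum_{t<T}\mathbb E(Y_t+S_t/10)\le\Delta+T\zeta^2/\ell$. Also, (12) and (15) give

$$\|w\|,\|p^+\|\le2\Lambda\|d\|+\|e\|,\qquad \rho^2\sigma\|r^+\|^2\le2\|Pp\|^2+2\|w\|^2,$$

$$\sum_j\|\xi_j\|^2\le k\nu_1\Big(\|d\|^2+\sum_j\|u_j\|^2\Big).$$

These estimates have two consequences.

First, the cap on $\gamma$ in Theorem 1 is unnecessary for square $A$. In that case $S\ge\gamma\|d\|^2/2$. If $Pp_0=0$, summing the estimates and using (8) bounds the mean residual by

$$\frac{20(k+15)\nu_{\max}}\gamma\Big(\frac\Delta T+\frac{\zeta^2}\ell\Big)+\Big(2+\frac8{\rho^2\sigma}\Big)\zeta^2.$$

Second, the source also selects an iteration by minimizing

$$\theta_t=\sum_{l=D(t)}^{t}\|d_l\|^2+\sum_{l=D(t-1)}^{t-1}\|d_l\|^2+\sum_j\|y_j^{t+1}-y_j^t\|^2,$$

with $(\|x_t-\tilde x_t\|^2+\|x_{t-1}-\tilde x_{t-1}\|^2)/b$ added for AsyDS-ADMM+. The estimates above and (17) give $\mathbb E\mathcal R(z_{t+1})=O(\mathbb E\theta_t+\zeta^2)$ for $t\ge1$. By (16) and $S\ge\ell\|d\|^2/4$, the mean of $\mathbb E\theta_t$ is $O(1/T+\zeta^2)$. So the iteration minimizing $\mathbb E\theta_t$ produces a point with the same rate.

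In the examples below, $\tau=0$, $\alpha=L=1$, $c=0$ and $G=2I$. The source's gap is formed with its explicit lower bounds.

**Example 1 (the factor $k$).** This adapts the slow cyclic descent phenomenon of [Sun and Ye, 2016]. Take scalars $A=B_j=1$ and $Q_j=2$, with $n=1$, $f(x)=x^2/2$ and $h_j(y)=y^2/2$. Start from $x_0=\lambda_0=0$ and $y_j^0=\sin(2\pi j/k)$, with $k\ge3$. Then

$$\Psi=\tfrac12\|y\|^2+\tfrac12(x-r)^2+\tfrac{\rho-1}2r^2-pr+\tfrac9{20\Gamma}p^2$$

is comparable, uniformly in $k$, to $N(z)=x^2+\|y\|^2+\lambda^2+r^2$. The identity $(k+1)\lambda=r-(x-\lambda)-\sum_j(y_j-\lambda)$ gives $k\lambda^2\le\mathcal R$, and hence $N=O(\mathcal R)$.

The first sweep solves $y_j^0+3u_j+\rho\sum_{i\le j}u_i=0$. Subtracting consecutive equations gives $u_j=O(1/k)$, and the last equation gives $\sum_ju_j=O(1/k)$. Thus $N(z_1-z_0)=O(1/k)$.

The iteration is linear and, by Lemma 1, does not increase $\Psi$. Applying this to differences gives $N(z_{t+1}-z_t)=O(1/k)$ for every $t$. Each primal update lowers $\mathcal L_\rho$ by a fixed multiple of its squared step, so $\mathcal L_\rho$ falls from $k/4$ by $O(1/k)$ per iteration. Consequently $\mathcal R(z_t)\gtrsim k$ up to some time $T\asymp k^2$.

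Since $x_t^2=O(k)$, continuing $f$ linearly outside the visited interval ensures Assumption 2 with $\delta^2=O(k)$. The source's gap and $\nu_{\max}/\gamma$ are then both $O(k)$. Both printed bounds are therefore $O(1)$, with $b$ large in Theorem 1, which is a contradiction. The example also shows that the order $k^2$ in $C$ is sharp.

**Example 2 (noise and sampling).** Run AsyDS-ADMM with $n=2$, $f_1(x)=x$, $f_2(x)=-x$, $k=1$, $h_1=0$, $A=1$, $B_1=\beta$, $Q_1=2$ and $\lambda_0=1$. Then $\lambda_{t+1}$ equals $\rho v_t/(1+\rho)$ plus a function of the past. Hence

$$\mathbb E\mathcal R(z_t)\ge\beta^2\,\mathbb E\lambda_t^2\ge\frac{\beta^2}{4b}\quad\text{for all }t.$$

The printed noise terms [AsyDS, (8)] do not depend on $\beta$, so that bound fails for large $\beta$ as $T\to\infty$.

Now let $\beta=0$ and drop Assumption 6: two workers hold $f_1$ and $f_2$ and alternate. Then $v_t=(-1)^t$ for every $b$. With $a=2/(\rho+4)$, the sequence $x_t=(-1)^ta$, $\lambda_t=-(-1)^t(1-2a)$ is a run of the algorithm, and $\mathcal R(z_t)\ge a^2$ forever.

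**Example 3 (the cap on $\gamma$).** Run AsyDS-ADMM with $n=k=1$, $B_1=0$, $h_1=0$ and

$$A=M\begin{pmatrix}1&0&0\\0&\sqrt{\kappa_A}&0\end{pmatrix},\qquad f(a,a',a'')=\phi(a'')+\tfrac1{40}\sin a\,\cos(\pi a'').$$

Here $\phi'$ equals $-1$ up to $T$, rises linearly to $0$ at $T+2$, and then stays $0$. Put $s=\rho\sigma=8\sqrt{6\kappa_A}$ and $Q_1=s$. Let $a>0$ solve $(s+4)a=\frac1{20}\cos a$.

As in Example 2, a suitable $\lambda_0$ gives $x_t=((-1)^ta,0,t)$ for $t\le T$. Thus $\mathcal R(z_t)\ge M^2a^2\gtrsim M^2/s^2$. For large $M$ we have $\nu_{\max}=21M^2/s^2$, while $\gamma\ge s/4$ and the gap is $T+O(1)$ as $T\to\infty$. For large $b$ and $T$, the printed bound is therefore $O(M^2/s^3)$, which fails when $\kappa_A$ is large.
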